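# Semi-supervised mean estimation without overlap: The minimax exponent for Gaussian covariates and a typical single index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of $\theta_0=\mathbb E(Y)$ from $M$ observations when labels are missing at random and only the mean $\pi_M^*\to0$ of the propensity score is specified. The score may vanish on most of the covariate space. The covariates are standard Gaussian, and the outcome follows a Lipschitz single-index model. A fraction $\rho^2<1$ of the index variance lies along a direction known to the labeller, and the rest lies along a random direction. With $n=M\pi_M^*$, we assume that $M$ is at most polynomial in $n$ and that the dimension $p$ is at least of order $\log n$. For a known index, we find the exact minimax exponent and show that inverse probability weighted Nadaraya–Watson imputation attains it. In particular, if $\rho=0$ and $p/\log n\to\infty$, the error is $O_p(n^{-1/2})$ under every labelling rule. The exponent is unchanged for an unknown index if $p=n^{o(1)}$, the link is smooth with slope bounded below, and the labelled covariates have nondegenerate covariance and bounded fourth moments. The main tool is a sharp pointwise lower bound for random projections of bounded densities on a ball.

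**KEYWORDS:** minimax rate, missing at random, overlap, random projection, semi-supervised learning, single-index model

## 1 | INTRODUCTION

Semi-supervised learning combines a small labelled sample with a much larger unlabelled one. Zhang et al. (2019) studied the population mean $\theta_0=\mathbb E(Y)$ when labels are missing completely at random. Zhang et al. (2023) allowed a propensity score $\pi_M(\mathbf X)$ that depends on the covariates and decays with the sample size $M$. Two averages of this score then matter:
$$\pi_M^*=\mathbb E\{\pi_M(\mathbf X)\},\qquad \pi_M^{**}=1/\mathbb E\{\pi_M^{-1}(\mathbf X)\}.$$
The expected number of labels is $M\pi_M^*$, whereas the effective sample size in their theory is $M\pi_M^{**}$.

Su et al. (2024) impute the outcomes with an inverse probability weighted Nadaraya–Watson (IPW-NW) smoother on a single index $\mathbf X'\boldsymbol\beta$, and let the dimension $p$ diverge. They state the rate $\sqrt{M\pi_M^*}$ under a propensity model in which $\pi_M^*\asymp\pi_M^{**}$. This is an overlap condition on the whole covariate vector, yet their smoother needs labels only along one line. We therefore ask whether the index and the diverging dimension can replace the overlap condition. If only $\pi_M^*$ is specified, so that $\pi_M^{**}$ may be zero, how well can $\theta_0$ be estimated for a typical index?

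Weak overlap can slow estimation (Khan & Tamer, 2010), and strict overlap becomes more restrictive as $p$ grows (D'Amour et al., 2021). Mou et al. (2023) obtained optimal rates without overlap for a given propensity score and a kernel class of regressions. Hansen (2008) and Luo et al. (2017) observed that overlap is needed only for a sufficient reduction of the covariates, and imposed it there. D'Amour and Franks (2021) studied reductions that improve overlap for Gaussian covariates and a single-index propensity score. To our knowledge, no earlier work derives the overlap along the index, or the resulting rate, from the labelling fraction alone.

The question also concerns random projections. Weak limit theorems (Diaconis & Freedman, 1984) do not exclude gaps in a projected law, and the pointwise estimates of Eldan and Klartag (2008) require log-concavity. For arbitrary subsets of the sphere, Klartag and Regev (2011) control random central sections when the set has measure $e^{-o(p)}$. Barnes et al. (2018) give a sharp lower bound for intersections with random caps, that is, for tail probabilities. Dann et al. (2016) bound typical marginals of bounded densities from above. We need a lower bound on the density at all heights simultaneously, including the large-deviation range.

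We make three contributions. First, we prove such a bound, with the optimal radius, for any bounded density on a ball. Second, for Gaussian covariates and a known, partly random index, we determine the minimax exponent over all labelling rules with mean $\pi_M^*$, under the growth conditions in the abstract. Third, we show that an unknown index leaves the exponent unchanged when the dimension is subpolynomial, the link is smooth with slope bounded below, and the labelled design satisfies moment conditions.

Section 2 describes the setting and the estimator. Section 3 states the results, Section 4 evaluates the exponent, and Section 5 concludes. The proofs are in the supporting information after the references.

## 2 | METHODOLOGY

### 2.1 | Notation

We observe $M$ independent copies of $(D,DY,\mathbf X)$, where $\mathbb P(D=1\mid\mathbf X)=\pi_M(\mathbf X)$. Write $\mathbf X=(X_1,\mathbf W')'$, with $\mathbf W\in\mathbb R^d$ and $d=p-1$. Let $Q$ be the law of $\mathbf X$ given $D=1$, and put
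$$n=M\pi_M^*,\qquad \ell=\log n.$$
The standard normal densities on $\mathbb R$ and $\mathbb R^d$ are $\phi$ and $\phi_d$. The norm $\|\cdot\|$ is Euclidean, and $B(\mathbf x,r)$ is a closed ball. Positive constants $c,C$ may change between occurrences and never depend on $M$ or $d$.

A random vector in $\mathbb R^d$ is *$r$-spread* if it has a density bounded by $1/\operatorname{vol}B(\mathbf 0,r)$. It then falls in any ball of radius $t$ with probability at most $(t/r)^d$. Conditioning on an event of probability at least $\lambda^d$ leaves it $\lambda r$-spread.

Fix $\rho\in[0,1)$ and let $\tau=\sqrt{1-\rho^2}$. After $\pi_M$ has been chosen, the index is drawn as
$$\boldsymbol\beta=\tilde{\boldsymbol\beta}/\|\tilde{\boldsymbol\beta}\|,\qquad \tilde{\boldsymbol\beta}=(\rho,\ \tau\mathbf G'/\sqrt d)',\qquad \mathbf G\sim N_d(\mathbf 0,I_d).\tag{2.1}$$
The regression function is $g(\mathbf X'\boldsymbol\beta)$. For a class $\mathcal G$ of links, we measure an estimator by
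$$\mathcal R_M(\hat\theta,r;\mathcal G)=\mathbb E_{\boldsymbol\beta}\sup_{g\in\mathcal G}\mathbb P_{\boldsymbol\beta,g}(|\hat\theta-\theta_0|>r).$$

We use two classes. The class $\mathcal G_1$ consists of all 2-Lipschitz functions. Its subclass $\mathcal G_\infty$ is defined by $|g(0)|\le1$, $1/2\le\dot g\le2$ and $\|g^{(j)}\|_\infty\le B_j$ for all $j\ge2$. The fixed constants $B_j$ satisfy $B_j\ge\|g_\circ^{(j)}\|_\infty$ for some smooth nonzero $g_\circ\ge0$ supported on $[0,1]$ with $|\dot g_\circ|\le1/2$.

*Remark 2.1.* Some indices must be excluded, since $\theta_0$ is not identified if $\pi_M$ vanishes on $\{\mathbf x'\boldsymbol\beta<0\}$. In (2.1), the labeller knows one direction, which carries asymptotically a fraction $\rho^2$ of the index variance. The rule itself may use all $p$ coordinates in any way. If $\mathcal R_M\to0$, the error bound holds uniformly in $g$ for all indices outside a set of vanishing probability.

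### 2.2 | Estimation via IPW-NW imputation

Split the sample into three equal folds $\mathcal I_1,\mathcal I_2,\mathcal I_3$. If the index is known, set $\hat{\boldsymbol\beta}=\boldsymbol\beta$. Otherwise use least squares, in the spirit of Ichimura (1993):
$$(\tilde g,\hat{\boldsymbol\beta})\in\underset{g\in\mathcal G_\infty,\ \|\mathbf b\|=1}{\arg\min}\ \sum_{i\in\mathcal I_1}D_i\{Y_i-g(\mathbf X_i'\mathbf b)\}^2.\tag{2.2}$$
With $\hat S_i=\mathbf X_i'\hat{\boldsymbol\beta}$ and bandwidth $h>0$, define
$$\hat\theta=\frac3M\sum_{i\in\mathcal I_3}\hat g(\hat S_i),\qquad \hat g(s)=\sum_{j\in\mathcal I_2}w_j(s)Y_j,\qquad w_j(s)\propto\frac{D_j}{\hat\pi^{\rm w}(\mathbf X_j)}\,\phi\Big(\frac{\hat S_j-s}{h}\Big),\tag{2.3}$$
where $\sum_jw_j(s)=1$ and $\hat\pi^{\rm w}$ is a working propensity score. Set $\hat\theta=0$ if $\mathcal I_2$ has no label.

*Remark 2.2.* This is the estimator of Su et al. (2024) with a Gaussian kernel and a separate fold for the index. It does not depend on the sign of $\hat{\boldsymbol\beta}$. Averaging over rotations of the folds preserves the rates below.

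## 3 | THEORETICAL PROPERTIES

We work under the following conditions.

**Assumption 1.** $\mathbf X\sim N_p(\mathbf 0,I_p)$ and $Y=g(\mathbf X'\boldsymbol\beta)+\varepsilon$, where $\boldsymbol\beta$ follows (2.1) and $\varepsilon\sim N(0,1)$ is independent of $(\mathbf X,D)$.

**Assumption 2.** $\pi_M:\mathbb R^p\to[0,1]$ is measurable, $\pi_M^*\to0$, $n\to\infty$, and
$$\ell/p\to\alpha\in[0,\infty),\qquad \log(1/\pi_M^*)/\ell\to a\in[0,\infty).$$

**Assumption 3.** $h\le1/\ell$. The score $\hat\pi^{\rm w}>0$ is computed from the pairs $(D_i,\mathbf X_i)$ in $\mathcal I_1\cup\mathcal I_2$, and $\sup\hat\pi^{\rm w}/\inf\hat\pi^{\rm w}\le\Omega$ for a constant $\Omega$.

**Assumption 4.** $\log p=o(\ell)$. For all unit vectors $\mathbf u$, $\operatorname{Var}_Q(\mathbf u'\mathbf X)\ge c$ and $\mathbb E_Q\{\mathbf u'(\mathbf X-\mathbb E_Q\mathbf X)\}^4\le C$.

Assumption 2 imposes no positivity or smoothness on $\pi_M$. Assumption 3 permits a constant working score. Assumption 4 is used only to estimate the index. It does not imply overlap: the rule in our lower bound satisfies it and vanishes on most of the space.

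Our first result compares a random projection with the projection of a ball. Put
$$b_\sigma(s)=\Big(1-\frac{s^2}{\sigma^2d}\Big)_+^{d/2}.$$

**Lemma 3.1.** Fix $0<\sigma<\sigma_1\le A$ and $\epsilon>0$. There are $c>0$ and $d_0$ such that the following holds for $d\ge d_0$. Let $(\mathbf V,Z)$ be independent of $\mathbf G$, with $\mathbf V$ $\sigma_1$-spread, $\|\mathbf V\|\le A$ and $|Z|\le1$. With probability at least $1-\epsilon$ over $\mathbf G$,
$$\mathbb P(\mathbf G'\mathbf V+Z\in ds\mid\mathbf G)\ \ge\ c\,b_\sigma(s)\,ds\quad\text{on all of }\mathbb R.$$

Thus the projected law has no gaps in $(-\sigma\sqrt d,\sigma\sqrt d)$, however irregular the support of $\mathbf V$ is. The offset $Z$ may depend on $\mathbf V$. The radius is optimal, since the uniform law on $B(\mathbf 0,\sigma_1)$ violates the conclusion for every $\sigma>\sigma_1$.

**Lemma 3.2.** Suppose Assumptions 1–3 hold, and condition on $\boldsymbol\beta$ and the first fold. Suppose that $\sqrt p\,\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|=o(h)$ and that, for a measurable function $q\ge0$,
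$$Q(|\mathbf X'\hat{\boldsymbol\beta}-s|\le t)\ge t\,q(s),\qquad s\in\mathbb R,\ h\le t\le1.\tag{3.1}$$
Let $\Lambda=\min\{1,1/(nq)\}$ and $\bar\phi(s)=\sup_{|t-s|\le4}\phi(t)$. Then, uniformly over $\mathcal G_1$,
$$\hat\theta-\theta_0=O_p\Big\{\Big(\int\bar\phi^2\Lambda\,ds\Big)^{1/2}+\int(|s|+\sqrt\ell)\,\phi\Lambda\,ds+h\sqrt\ell+M^{-1/2}\Big\}.\tag{3.2}$$

The first term is the usual inverse-propensity standard error, truncated where labels run out. The second is the cost of imputing from distant labels.

To state the rate, let $I(v)=(v-1-\log v)/2$. For $0\le z\le\sqrt a$, let $v_z\in(0,1]$ solve $I(v_z)=\alpha(a-z^2)$. Let $J(x)=-(2\alpha)^{-1}\log\{(1-2\alpha x)_+\}\in[0,\infty]$, with $J(x)=x$ when $\alpha=0$. Define
$$\kappa=\min_{0\le z\le\sqrt a}\ \min_{y\ge0}\ \Big[y^2+\frac12\Big\{1-J\Big(\frac{(y+\rho z)^2}{\tau^2v_z}\Big)\Big\}_+\Big]\in[0,1/2].\tag{3.3}$$
We read $(1-e^{-2\alpha})/\alpha$ as $2$ when $\alpha=0$.

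**Theorem 3.1.** Suppose Assumptions 1–3 hold and $\delta>0$. In (i) and (ii), take $\hat{\boldsymbol\beta}=\boldsymbol\beta$ and $h\le(n\ell)^{-1/2}$.

(i) For every sequence of rules $\pi_M$, $\ \mathcal R_M(\hat\theta,n^{-\kappa+\delta};\mathcal G_1)\to0$.

(ii) If $\rho=0$ and $v_0(1-e^{-2\alpha})/\alpha>1$, then for every sequence of rules,
$$\lim_{C\to\infty}\limsup_{M\to\infty}\mathcal R_M(\hat\theta,Cn^{-1/2};\mathcal G_1)=0.$$

(iii) There are rules with the prescribed means $\pi_M^*$, satisfying the moment conditions of Assumption 4, such that
$$\liminf_{M\to\infty}\ \inf_{\tilde\theta}\ \mathcal R_M(\tilde\theta,n^{-\kappa-\delta};\mathcal G_\infty)\ge1/2.$$
The infimum is over all estimators, including those that know $\boldsymbol\beta$ and $\pi_M$.

Formula (3.3) describes the least favourable labeller, who has a budget of $\log(1/\pi_M^*)$. An amount $z^2\ell$ is spent on moving $X_1$ to $z\sqrt{2\ell}$. The rest confines $\mathbf W$ to a ball of radius $\sqrt{v_zd}$. The link is then hardest to integrate near $-y\sqrt{2\ell}$. Part (i) says that no other rule is worse by a power of $n$.

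**Theorem 3.2.** Suppose Assumptions 1–4 hold and $0<\delta<1/2$. Estimate the index by (2.2) and take $h=n^{-1/2+\delta/2}$. Then $\mathcal R_M(\hat\theta,n^{-\kappa+\delta};\mathcal G_\infty)\to0$.

By Theorem 3.1(iii), $\kappa$ is therefore also the minimax exponent for an unknown index under these conditions. The estimator uses neither $\rho$ nor the shape of $\pi_M$.

## 4 | EXPLICIT CASES

We evaluate (3.3) analytically; no simulation is involved.

**The effect of dimension.** Suppose $\rho=0$ or $a=0$, so that $z=0$ is optimal. As a function of $y^2$, the objective is concave until $J$ reaches 1 and increasing afterwards. Comparing the two endpoints gives
$$\kappa=\frac12\min\Big\{1,\ (1-\rho^2)\,v_0\,\frac{1-e^{-2\alpha}}{\alpha}\Big\}.$$
More covariates therefore help. For $\rho=a=0$, the exponent is $1/2$ exactly when $\lim p/\log n\ge c_0$, where $c_0\approx1.255$ solves $c_0(1-e^{-2/c_0})=1$. For $\rho=0$ and $n=M^{1/2}$, the corresponding constant is about $12.8$.

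**The effect of an informed labeller.** Suppose $p/\log n\to\infty$. Then $v_z=1$ and $z=\sqrt a$ is optimal. If $\rho\sqrt a\ge\tau$, then $\kappa=0$. Otherwise we minimise a quadratic over $0\le y\le\tau-\rho\sqrt a$. Altogether,
$$\kappa=\begin{cases}\dfrac12-\dfrac{a\rho^2}{1-2\rho^2},&2\rho\tau\sqrt a<1-2\rho^2,\\[2mm](\tau-\rho\sqrt a)_+^2,&\text{otherwise.}\end{cases}$$
In the first case, the effective sample size $n^{2\kappa}$ equals
$$M(\pi_M^*)^{1/(1-2\rho^2)}$$
up to a factor $n^{o(1)}$. For rules depending only on $X_1$, the same power arises from the reverse hypercontractive inequality of Borell (1982). Here it covers rules that use every coordinate. In this regime a polynomial rate is possible exactly when $\lim\log n/\log M>\rho^2$.

## 5 | CONCLUSION

For Gaussian covariates and a partly random index, the labelling fraction, the dimension and $\rho$ determine the worst-case exponent for estimating the mean. IPW-NW imputation attains this exponent without a correct propensity model. Except in Theorem 3.1(ii), our upper bounds leave subpolynomial factors undetermined. We make no claim about confidence intervals or about computing (2.2) efficiently. Lemma 3.1 does not require Gaussian covariates, so it may be useful for other designs.

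## SUPPORTING INFORMATION

A dagger denotes an independent copy. Laws of projections are always conditional on $\mathbf G$.

### S1 | Two auxiliary lemmas

The first lemma excludes gaps near the origin. The second finds mass far from it.

**Lemma S1.** Fix $A\ge r_0>0$. There is a constant $C$ with the following property. Let $K\ge1$ and $CK^4\le L\le d/2$. Let $(\mathbf V,Z)$ be independent of $\mathbf G$, with $\mathbf V$ $r_0$-spread, $\|\mathbf V\|\le A$ and $|Z|\le K$. With probability at least $1-2e^{-K^2/(8A^2)}-e^{CK}/L$, the law of $\mathbf G'\mathbf V+Z$ dominates $e^{-CL}ds$ on $[-K,K]$.

*Proof. Step 1: a regular piece.* We use the standard device of selecting a densest ball. Put $r_1=r_0^2/(4A)$. For some $|z_0|\le K$, the event $|Z-z_0|\le r_1$ has probability at least $c/K\ge2^{-d}$. Let $\nu_0$ be the law conditioned on it, under which $\mathbf V$ is $r_0/2$-spread.

Maximise the continuous function $r^{-L}\nu_0\{\mathbf V\in B(\mathbf x,r)\}$ over $(\mathbf x,r)$. Its value at $(\mathbf 0,A)$ is $A^{-L}$. Wherever it is at least this large, we have $r\le A$, $\|\mathbf x\|\le2A$ and
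$$(r/A)^{d/2}\le(r/A)^L\le\nu_0\{\mathbf V\in B(\mathbf x,r)\}\le(2r/r_0)^d,$$
so $r\ge r_1$. A maximiser $(\mathbf x,r)$ therefore exists and satisfies these bounds.

Put $\boldsymbol\xi=(\mathbf V-\mathbf x)/r$ and $\tilde Z=(Z-z_0)/r\in[-1,1]$. Given $\|\boldsymbol\xi\|\le1$, maximality shows that $\boldsymbol\xi$ falls in any ball of radius $t$ with probability at most $t^L$. Condition also on $\|\boldsymbol\xi\|\ge1-1/L$, which then has probability at least $1/2$, and call the result $\nu$. The original law dominates $e^{-CL}\nu$, and
$$\nu\{\boldsymbol\xi\in B(\mathbf y,t)\}\le2t^L,\qquad \nu(\mathbf u'\boldsymbol\xi\ge t)\le2e^{-Lt^2/2}\quad(\|\mathbf u\|=1,\ t\ge0).\tag{S.1}$$
The second bound follows because the cap in question lies in $B(t\mathbf u,\sqrt{1-t^2})$.

*Step 2: its projected density.* For an integer $|j|\le3K/r_1+1$ and $\zeta=j+i\omega$, let
$$F(\zeta)=\mathbb E_\nu e^{\zeta(\mathbf G'\boldsymbol\xi+\tilde Z)},\qquad \psi=e^{\zeta\tilde Z+\zeta^2\|\boldsymbol\xi\|^2/2}.$$
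Write $\varrho=\boldsymbol\xi'\boldsymbol\xi^\dagger$ and $\Delta^2=\|\boldsymbol\xi\|^2+\|\boldsymbol\xi^\dagger\|^2-2\varrho_+\ge\min(1,\|\boldsymbol\xi-\boldsymbol\xi^\dagger\|^2)$. Since $|e^x-1-x|\le x^2e^{x_+}$,
$$\begin{aligned}\mathbb E_{\mathbf G}|F-\mathbb E_{\mathbf G}F|^2&=\mathbb E_\nu\{\psi\bar\psi^\dagger(e^{|\zeta|^2\varrho}-1)\}\\&\le|\zeta|^2\|\mathbb E_\nu\psi\boldsymbol\xi\|^2+|\zeta|^4e^{j^2+2|j|}\,\mathbb E_\nu\big(\varrho^2e^{j^2\varrho_+-\omega^2\Delta^2/2}\big).\end{aligned}$$
By (S.1), $\mathbb E_\nu\boldsymbol\xi\boldsymbol\xi'\preceq(C/L)I_d$, so $\|\mathbb E_\nu\psi\boldsymbol\xi\|^2\le(C/L)e^{j^2+2|j|-\omega^2/2}$. Also by (S.1), and because $j^4\le L$,
$$\mathbb E_\nu\varrho^6\le C/L^3,\qquad \mathbb E_\nu e^{3j^2\varrho_+}\le C,\qquad \mathbb E_\nu\Delta^{-21}\le C.$$
Use $\int(1+\omega^2)|\zeta|^4e^{-\omega^2\Delta^2/2}d\omega\le C(1+j^4)\Delta^{-7}$, followed by Hölder's inequality. This gives
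$$\mathbb E_{\mathbf G}\Big(\int|F-\mathbb E_{\mathbf G}F|\,d\omega\Big)^2\le C\,\mathbb E_{\mathbf G}\int(1+\omega^2)|F-\mathbb E_{\mathbf G}F|^2d\omega\le e^{j^2+CK}/L.$$

By Fourier inversion, $\mathbf G'\boldsymbol\xi+\tilde Z$ has a continuous density $f$ under $\nu$ for almost every $\mathbf G$, and
$$\mathbb E_{\mathbf G}\sup_te^{2jt}|f(t)-\bar f(t)|^2\le e^{j^2+CK}/L.$$
Here $\bar f$ is the $\nu$-mixture of the $N(\tilde Z,\|\boldsymbol\xi\|^2)$ densities. For $|t-j|\le1/2$ we have $e^{jt}\bar f(t)\ge e^{j^2/2-CK}$, because $|\tilde Z|\le1$ and $1-1/L\le\|\boldsymbol\xi\|\le1$. Chebyshev's inequality and a union bound over $j$ give $f\ge\bar f/2\ge e^{-CK^2}$ on $|t|\le3K/r_1$, except with probability $e^{CK}/L$.

Finally, $\mathbf G'\mathbf V+Z=\mathbf G'\mathbf x+z_0+r(\mathbf G'\boldsymbol\xi+\tilde Z)$, and $|\mathbf G'\mathbf x|\le K$ except with probability $2e^{-K^2/(8A^2)}$. ∎

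Let $T_\eta(\mathbf G)=\inf\{t:\mathbb P(\mathbf G'\mathbf V>t\mid\mathbf G)\le\eta\}$ and $\bar T(\eta)=\mathbb E T_\eta(\mathbf G)$. The next inequality is a variant of the randomised Urysohn inequality (see Paouris & Pivovarov, 2012). Its proof follows Gromov's transport argument for isoperimetry.

**Lemma S2.** Let $\mathbf V$ be bounded and $\sigma_1$-spread, and let $\mathbf U$ be uniform on $B(\mathbf 0,\sigma_1)$. If $0\le x<\sigma_1$ and $\eta=\mathbb P(U_1\ge x)$, then
$$\eta^{-1}\int_0^\eta\bar T(u)\,du\ge x\,\mathbb E\|\mathbf G\|.$$

*Proof.* By Brenier (1991), we may take $\mathbf V=\nabla\varphi(\mathbf U)$ with $\varphi$ convex. By McCann (1997), the densities satisfy $f_{\mathbf U}=f_{\mathbf V}(\nabla\varphi)\det\nabla^2\varphi$ almost everywhere in the ball, where $\nabla^2\varphi$ is the Alexandrov Hessian. Hence $\det\nabla^2\varphi\ge1$ and $\operatorname{tr}\nabla^2\varphi\ge d$. The distributional Laplacian of a convex function dominates this trace, so $\varphi(\mathbf u)-\|\mathbf u\|^2/2$ is subharmonic. Its spherical means are nondecreasing, which gives $\mathbb E\{\mathbf U'(\mathbf V-\mathbf U)\mid\|\mathbf U\|\}\ge0$.

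Let $H=1\{\mathbf G'\mathbf U\ge x\|\mathbf G\|\}$. Then $\mathbb E(H\mid\mathbf G)=\eta$, and by symmetry $\mathbb E(H\mathbf G\mid\mathbf U)=\chi(\|\mathbf U\|)\mathbf U$ with $\chi\ge0$. Among events of probability $\eta$, the upper tail maximises the integral of $\mathbf G'\mathbf V$. Therefore
$$\int_0^\eta\bar T(u)\,du\ge\mathbb E(H\mathbf G'\mathbf V)\ge\mathbb E(H\mathbf G'\mathbf U)\ge\eta x\,\mathbb E\|\mathbf G\|.\qquad∎$$

### S2 | Proof of Lemma 3.1

We split $\mathbf G$ into two independent parts. One carries mass close to a given height, and the other spreads it over a unit interval.

Choose $\sigma_2>\sigma$ and $\delta>0$ with $(1+2\delta)\sigma_2<\sigma_1$. Consider an integer $k\in[k_0,\sigma\sqrt d]$, where $k_0$ is a large constant. In Lemma S2 take $x=\{(1+\delta)k+1\}/\mathbb E\|\mathbf G\|$. For large $k_0$ and $d$, we have $x+d^{-1/2}\le(1+2\delta)k/\sqrt d$. The density of $U_1$ at $u$ is at least $c\sqrt d\,(1-u^2/\sigma_1^2)_+^{d/2}$. Integrating over $[x,x+d^{-1/2}]$ gives
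$$\eta\ge c\,b_{\sigma_2}(k)\ge c\max\{e^{-Ck^2},\ e^{ck^2}b_\sigma(k)\}.\tag{S.2}$$

For $t>0$, $ue^{tT_u}\le\mathbb E(e^{t\mathbf G'\mathbf V}\mid\mathbf G)$. Jensen's inequality and optimisation in $t$ give $\bar T(u)\le A\sqrt{2\log(1/u)}$. Hence
$$\eta^{-1}\int_0^{\eta/k^2}\bar T(u)\,du\le C/k\le1,\qquad \bar T\{\eta/(2k^2)\}\le Ck.$$
Since $\bar T$ is nonincreasing, Lemma S2 implies $\bar T(\eta/k^2)\ge(1+\delta)k$. Divide $[\eta/(2k^2),\eta/k^2]$ into $\lceil Ck\rceil$ equal parts. One part $[\eta_1,\eta_2]$ satisfies
$$\eta_2-\eta_1\ge c\eta/k^3,\qquad \bar T(\eta_1)-\bar T(\eta_2)\le1.$$

Set $\lambda=k/\bar T(\eta_2)\le1/(1+\delta)$ and $K=3+4A\sqrt{\log k}$. Write $\mathbf G=\lambda\mathbf G_1+\sqrt{1-\lambda^2}\,\mathbf G_2$ with independent standard Gaussian vectors. Each $T_u$ is $A$-Lipschitz. By Gaussian concentration, both $T_{\eta_i}(\mathbf G_1)$ are within $K-2$ of their means, except with probability $4k^{-8}$.

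Fix such a $\mathbf G_1$, and condition $(\mathbf V,Z)$ on $T_{\eta_2}(\mathbf G_1)\le\mathbf G_1'\mathbf V\le T_{\eta_1}(\mathbf G_1)$. This event has probability at least $\eta_2-\eta_1\ge e^{-Cd}$. Under the conditional law, $\sqrt{1-\lambda^2}\,\mathbf V$ is $r_0$-spread with $r_0>0$ independent of $k$ and $d$, and $|\lambda\mathbf G_1'\mathbf V+Z-k|\le K$.

Apply Lemma S1 to this vector and offset, with $\mathbf G_2$ and $L=k^{3/2}$. For large $k_0$, the total failure probability is at most $Ck^{-2}+e^{CK}k^{-3/2}\le k^{-5/4}$. Otherwise, by (S.2), the law of $\mathbf G'\mathbf V+Z$ dominates
$$c\,k^{-3}e^{ck^2-Ck^{3/2}}b_\sigma(k)\,ds\ \ge\ b_\sigma(s)\,ds\quad\text{on }[k,k+1].$$
The same argument applies to $(-\mathbf V,-Z)$. Choose $k_0$ so that $2\sum_{k\ge k_0}k^{-5/4}\le\epsilon/2$.

For $[-k_0,k_0]$, apply Lemma S1 directly. Choose first a constant $K\ge k_0$ and then a constant $L$ so that the failure probability is at most $\epsilon/2$. ∎

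### S3 | Proof of Lemma 3.2

Note that $\log M=O(\ell)$ and $\ell=O(p)$. With probability tending to one, $\mathcal I_2$ contains a label, and every $j\in\mathcal I_2$ satisfies $\|\mathbf X_j\|\le C\sqrt p$, $|\hat S_j|\le C\sqrt\ell$ and $|\hat S_j-\mathbf X_j'\boldsymbol\beta|\le h$. We work on this event. Let $R(s)$ be the distance from $s$ to the nearest labelled $\hat S_j$ in $\mathcal I_2$.

*Bias.* We have $w_j(s)\le\Omega\exp[-\{(\hat S_j-s)^2-R^2(s)\}/(2h^2)]$. Taking logarithms and averaging with weights $w_j(s)$ gives
$$\sum_jw_j(s)(\hat S_j-s)^2\le R^2(s)+2h^2\log(\Omega M).\tag{S.3}$$
The conditional bias of $\int\hat g\phi$ for $\theta_0=\int g\phi$ is thus at most $2\int R\phi+Ch\sqrt\ell$.

By (3.1), $\mathbb P\{R(s)>t\}\le e^{-ntq(s)/3}$ for $h\le t\le1$. Hence $\mathbb E\min\{R(s),1\}\le h+C\Lambda(s)$ and $\mathbb P\{R(s)>1\}\le C\Lambda(s)$. Since also $R(s)\le|s|+C\sqrt\ell$,
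$$\int R\phi=O_p\Big\{h+\int(|s|+\sqrt\ell)\phi\Lambda\Big\}.$$

*Noise.* The conditional standard deviation of $\int\hat g\phi$ is the Euclidean norm of $(\int w_j\phi)_j$. The region $\{R>1\}$ contributes at most $\int_{R>1}\phi=O_p(\int\phi\Lambda)$ to this norm. The squared contribution of the remaining region is
$$\iint_{R(s),R(s')\le1}\Gamma(s,s')\phi(s)\phi(s')\,ds\,ds',\qquad \Gamma(s,s')=\sum_jw_j(s)w_j(s').$$
Let $u=|s-s'|$. Every $\hat S_j$ is at least $u/2$ from $s$ or from $s'$. So $\Gamma\le\gamma_u(s)+\gamma_u(s')$, where $\gamma_u(s)=\max_jw_j(s)1\{|\hat S_j-s|\ge u/2\}$.

If $u>4$ and $R(s)\le1$, then $\gamma_u(s)\le\Omega e^{-3/(2h^2)}=o(1/M)$. If $u\le4$, let $N$ count the labelled indices within $\max(h,u/4)$ of $s$. Comparing kernel values gives
$$\gamma_u(s)\le1\{N=0\}+Ce^{-u^2/(16h^2)}/(1+N).$$
The count $N$ is binomial, so (3.1) bounds the expectation of the right side by
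$$e^{-cnuq(s)}+Ce^{-u^2/(16h^2)}\min\{1,1/(nhq(s))\}.$$
Its integral over $0\le u\le4$ is at most $C\Lambda(s)$. The double integral is therefore $O_p(\int\bar\phi^2\Lambda+1/M)$.

*Averaging.* Given the first two folds, the $\hat S_i$ in $\mathcal I_3$ are independent standard normal variables. By (S.3), $R(s)\le|s|+R(0)$ and $\sum_jw_j^2\le1$, we have $\int\{\hat g-g(0)\}^2\phi=O_p\{1+R^2(0)\}$. Also $R(0)\le1+\int R\phi$. Thus $\hat\theta-\int\hat g\phi=O_p\{M^{-1/2}(1+\int R\phi)\}$, and (3.2) follows. ∎

### S4 | Proof of Theorem 3.1

We prove the upper bounds for any $\hat{\boldsymbol\beta}$ with $\sqrt p\,\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|=o(h)$. For (i), it suffices to show that every subsequence has a further subsequence along which the claim holds.

*Verifying (3.1).* Let $t_M=\sqrt{2\log(4/\pi_M^*)}$. Since $Q\le\mathbb P/\pi_M^*$, we have $Q(|X_1|\le t_M)\ge1/2$. So some slab $E=\{|X_1-x_M|\le1\}$ with $|x_M|\le t_M$ has $Q(E)\ge c\ell^{-1/2}$. Along a subsequence, $|x_M|/\sqrt{2\ell}\to z\in[0,\sqrt a]$. When $\rho=0$, take instead $E=\{|X_1|\le t_M\}$ and $x_M=z=0$, which needs no subsequence.

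Under $Q(\cdot\mid E)$, the density of $\mathbf W$ is at most $\phi_d/\pi'$, where
$$\pi'=\pi_M^*Q(E)/\mathbb P(E),\qquad d^{-1}\log(1/\pi')\to\alpha(a-z^2)=I(v_z).$$
Fix $0<v<v_z$ and a large constant $A$. By the chi-squared Chernoff bounds, the events $\|\mathbf W\|^2<vd$ and $\|\mathbf W\|^2>A^2d$ eventually each have Gaussian probability at most $\pi'/4$. The annulus between them thus has probability at least $1/2$ under $Q(\cdot\mid E)$. As $\phi_d$ is radially decreasing, on the annulus
$$\phi_d\le\frac{\mathbb P(\|\mathbf W\|^2<vd)}{\operatorname{vol}B(\mathbf 0,\sqrt{vd})}\le\frac{\pi'}{4\operatorname{vol}B(\mathbf 0,\sqrt{vd})}.$$
Under $Q$ conditioned on $E$ and the annulus, $\mathbf V=\tau\mathbf W/\sqrt d$ is therefore $\tau\sqrt v$-spread, and $\|\mathbf X\|\le C\sqrt p$.

Fix $\epsilon>0$ and $\sigma<\sigma'<\tau\sqrt v$. Apply Lemma 3.1 with $Z=\rho(X_1-x_M)$. With probability at least $1-2\epsilon$, the conditional law of $\mathbf X'\tilde{\boldsymbol\beta}$ dominates $c\,b_{\sigma'}(s-\rho x_M)\,ds$, and $\big|\|\tilde{\boldsymbol\beta}\|-1\big|\le C/\sqrt d$.

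Normalising $\tilde{\boldsymbol\beta}$ moves each point $|s|\le C\sqrt d$ by at most a constant. For any constant $C'$ and large $d$, we have $b_{\sigma'}(|s|+C')\ge c\,b_\sigma(s)$. Replacing $\boldsymbol\beta$ by $\hat{\boldsymbol\beta}$ moves the index by at most $h/2$. Hence (3.1) holds with
$$q(s)=c\,Q(E)\,b_\sigma(s-\rho x_M).$$

*Part (i).* The function $\{1-J(x)\}_+$ is jointly continuous in $(\alpha,x)$. For $|s|=y\sqrt{2\ell}$, uniformly in $0\le y\le1$,
$$\frac{\log(\bar\phi^2\Lambda)}{\ell}\le-2y^2-\Big\{1-J\Big(\frac{(y+\rho z)^2}{\sigma^2}\Big)\Big\}_++o(1).$$
For $\sigma$ close enough to $\tau\sqrt{v_z}$, the right side is eventually at most $-2\kappa+\delta$. The range $y>1$ contributes at most $n^{-1+o(1)}$ to either integral in (3.2). Using $\Lambda\le\Lambda^{1/2}$ in the second integral, we obtain
$$\hat\theta-\theta_0=O_p(n^{-\kappa+\delta/2+o(1)}+h\sqrt\ell).\tag{S.4}$$
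Since $\epsilon$ is arbitrary, (i) follows.

*Part (ii).* Now $q=c\,b_\sigma$. Define $s_*>0$ by $b_\sigma(s_*)=1/n$. For $\sigma^2$ close to $v_0$,
$$s_*^2/\ell\to\sigma^2(1-e^{-2\alpha})/\alpha>1,$$
so eventually $\ell/s_*^2\le\gamma$ for some $\gamma\in(1/2,1)$. The function $-\log b_\sigma(s)$ is convex in $s^2$ and vanishes at zero, so it is at most $\gamma s^2$ for $|s|\le s_*$. Beyond $s_*$ we have $e^{\gamma s^2}\ge n$. Thus $\Lambda(s)\le Ce^{\gamma s^2}/n$ everywhere, and $\int\bar\phi^2\Lambda=O(1/n)$. For $1/2<\lambda<1/(2\gamma)$, the bound $\Lambda\le\Lambda^\lambda$ makes the second integral in (3.2) $O(\sqrt\ell\,n^{-\lambda})$. This proves (ii).

*Part (iii).* If $a=0$, take $z=0$ and $v=1$. If $a>0$, take $z<\sqrt a$, with $v=1$ when $\alpha=0$ and $v\in(v_z,1)$ when $\alpha>0$. By continuity, these values and $y\ge0$ can be chosen so that
$$y^2+e_0/2\le\kappa+\delta/4,\qquad e_0=\Big\{1-J\Big(\frac{(y+\rho z)^2}{\tau^2v}\Big)\Big\}_+.$$

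Let $x_M=z\sqrt{2\ell}$. Under $Q$, let $X_1$ be uniform on $[x_M,x_M+1]$, and let $\mathbf W$ be an independent standard Gaussian vector conditioned on $\|\mathbf W\|^2\le vd$. Set $\pi_M=\pi_M^*\,dQ/d\mathbb P$. This is at most one provided that
$$\pi_M^*\le\phi(x_M+1)\,\mathbb P(\|\mathbf W\|^2\le vd).$$
For $a=0$ the right side is bounded below. For $a>0$ it equals $\exp\{-z^2\ell-dI(v)+o(\ell)\}$, by Cramér's theorem when $v<1$. In both cases the inequality holds for large $M$. Under $Q$, the vector $\mathbf W$ is rotation invariant and $\|\mathbf W\|^2/d\le v$ tends to $v$ in probability. This gives the moment conditions of Assumption 4.

Compare the following two links in $\mathcal G_\infty$:
$$g_0(s)=s,\qquad g_1(s)=s+n^{-e_0/2-\delta/4}\,g_\circ(s+y\sqrt{2\ell}).$$
Their means differ by $n^{-y^2-e_0/2-\delta/4+o(1)}>2n^{-\kappa-\delta}$. For a unit vector $\mathbf u$ and $t\ge0$, the spherical cap bound gives
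$$Q(\mathbf u'\mathbf W\ge t)\le\{1-t^2/(vd)\}_+^{(d-1)/2}.$$
With probability tending to one, $|\beta_1-\rho|\le d^{-1/4}$. Uniformly over such $\boldsymbol\beta$, the cap bound yields $nQ(\mathbf X'\boldsymbol\beta\le1-y\sqrt{2\ell})\le n^{e_0+o(1)}$. The Kullback–Leibler divergence between the two laws of the whole sample is therefore
$$\tfrac n2\,\mathbb E_Q(g_1-g_0)^2(\mathbf X'\boldsymbol\beta)\le n^{-\delta/2+o(1)}\to0.$$
Pinsker's inequality and the two-point testing bound give (iii). ∎

### S5 | Proof of Theorem 3.2

We first show that a typical index is identified by the labelled design. The argument uses the approximate linearity phenomenon of Hall and Li (1993).

**Lemma S3.** Under Assumptions 1, 2 and 4, for each $\epsilon>0$ there is $c>0$ such that, for large $M$ and with probability at least $1-\epsilon$ over $\boldsymbol\beta$,
$$\mathbb E_Q\operatorname{Var}_Q(\mathbf X'\mathbf u\mid\mathbf X'\boldsymbol\beta)\ge c\quad\text{for every unit }\mathbf u\perp\boldsymbol\beta.$$

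*Proof.* In this proof, centre $\mathbf X$ under $Q$. Put
$$Z=\rho X_1,\quad \mathbf V=\tau\mathbf W/\sqrt d,\quad S=Z+\mathbf G'\mathbf V,\quad N=\mathbf G'\mathbf V/\|\mathbf V\|,\quad \vec{\mathbf X}=(1,\mathbf X')'.$$
Let $\varrho=\mathbf V'\mathbf V^\dagger$ and $\Delta^2=\|\mathbf V\|^2+\|\mathbf V^\dagger\|^2-2\varrho_+$. Since $\log(1/\pi_M^*)=O(d)$, the vector $\mathbf V$ is $c$-spread. Hence $\|\mathbf V\|$ and $\Delta\ge\min(\|\mathbf V\|,\|\mathbf V-\mathbf V^\dagger\|)$ have bounded negative moments of each fixed order for large $M$. Assumption 4 gives $\mathbb E_Q(\vec{\mathbf X}'\vec{\mathbf X}^\dagger)^4\le Cp^2$ and $\mathbb E_Q\varrho^4\le Cp^{-2}$.

Arguing as in Lemma S1, now with $|e^x-1|\le|x|e^{x_+}$, we have
$$\mathbb E_{\mathbf G}\|\mathbb E_Q\vec{\mathbf X}e^{i\omega S}\|^2\le C\,\mathbb E_Qe^{-\omega^2\|\mathbf V\|^2}+\omega^2\,\mathbb E_Q\big(|\vec{\mathbf X}'\vec{\mathbf X}^\dagger|\,|\varrho|\,e^{-\omega^2\Delta^2/2}\big).$$
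Integration and Hölder's inequality give
$$\mathbb E_{\mathbf G}\int(1+\omega^2)\|\mathbb E_Q\vec{\mathbf X}e^{i\omega S}\|^2d\omega\le C.\tag{S.5}$$

Let $H_k$ be the Hermite polynomials, so that $\mathbb E_{\mathbf G}H_k(N)H_k(N^\dagger)=k!\{\varrho/(\|\mathbf V\|\|\mathbf V^\dagger\|)\}^k$. For each bounded $\chi=\chi(Z,\|\mathbf V\|)$, Hölder's inequality shows that
$$\mathbb E_Q\{\chi H_k(N)\}\ \ (k\ge1),\qquad \|\mathbb E_Q\{\mathbf X\chi H_k(N)\}\|\ \ (k\ge2)\tag{S.6}$$
have mean square $O(p^{-1/2})$ over $\mathbf G$. Let $\chi$ range over the sines and cosines of rational linear forms. By Markov's inequality and a diagonal argument, there are sets $\mathcal B_M$, of probability at least $1-\epsilon$ for large $M$, on which $\|\tilde{\boldsymbol\beta}\|\le2$, the integral in (S.5) is bounded, and each quantity in (S.6) tends to zero uniformly.

Suppose the lemma fails on these sets. Along a subsequence there are then $\mathbf G\in\mathcal B_M$ and unit $\mathbf u\perp\boldsymbol\beta$ such that $U=\mathbf X'\mathbf u$ satisfies $\mathbb E_Q\operatorname{Var}_Q(U\mid S)\to0$. Let $f_S$ be the density of $S$. By the bound on the integral in (S.5), both $f_S$ and $f_S\,\mathbb E_Q(U\mid S=\cdot)$ are bounded in the Sobolev space $H^1(\mathbb R)$. Along a further subsequence they converge locally uniformly, and $(U,Z,\|\mathbf V\|,N)$ converges in law to some $(U_0,Z_0,\Sigma,N_0)$ with $\Sigma>0$.

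The fourth moment of $U$ is bounded, and so is each moment of $N$, by (S.6) with $\chi=1$. We may therefore pass to the limit in (S.6). Its first part shows that $N_0$ is standard normal and independent of $(Z_0,\Sigma)$. The limit of $f_S$ is then a mixture of normal densities, and is locally bounded below. Consequently $\mathbb E_Q(U\mid S=\cdot)$ converges locally uniformly to a continuous function $f$, and $U_0=f(Z_0+\Sigma N_0)$.

The second part of (S.6) gives
$$\mathbb E\{f(Z_0+\Sigma N_0)H_k(N_0)\mid Z_0,\Sigma\}=0,\qquad k\ge2.$$
So $f$ is affine, say with slope $f_1$. The bounded fourth moments now imply $\operatorname{Var}_Q\{\mathbf X'(\mathbf u-f_1\tilde{\boldsymbol\beta})\}\to0$. Since $\|\mathbf u-f_1\tilde{\boldsymbol\beta}\|\ge1$, this contradicts Assumption 4. ∎

*Proof of the theorem.* Write $m(\mathbf x)=g(\mathbf x'\boldsymbol\beta)$ and $\tilde m(\mathbf x)=\tilde g(\mathbf x'\hat{\boldsymbol\beta})$. Choose $C$ so that $\mathbb E[(1+\|\mathbf X\|^2)1\{\|\mathbf X\|>C\sqrt p\}]\le M^{-3}$. All observations lie in $B(\mathbf 0,C\sqrt p)$ with probability tending to one. The complement of this ball contributes $O(M^{-2})$ to $\mathbb E_Q(\tilde m-m)^2$.

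On the ball, the candidate regressions in (2.2) are bounded by $C\sqrt p$. Piecewise Taylor approximation of order $j$ gives a uniform $1/n$-net of log-cardinality at most $C_jp\,n^{1/j}\ell$, for every $j$. For a candidate $f$, the excess loss $(f-m)^2-2\varepsilon(f-m)$ has variance at most $Cp$ times its mean, and Bernstein scale at most $Cp$. There are at least $n/4$ labels in $\mathcal I_1$ with probability tending to one, and $p=n^{o(1)}$. Bernstein's inequality and a union bound over the net therefore give, uniformly in $(g,\boldsymbol\beta)$,
$$\mathbb E_Q(\tilde m-m)^2=O_p(n^{-1+\delta/2}).$$

The slope of $\tilde g$ is at least $1/2$. On the event of Lemma S3,
$$\mathbb E_Q(\tilde m-m)^2\ge\mathbb E_Q\operatorname{Var}_Q(\tilde m\mid\mathbf X'\boldsymbol\beta)\ge\tfrac14\,\mathbb E_Q\operatorname{Var}_Q(\mathbf X'\hat{\boldsymbol\beta}\mid\mathbf X'\boldsymbol\beta)\ge c\min_\pm\|\hat{\boldsymbol\beta}\pm\boldsymbol\beta\|^2.$$
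Up to the irrelevant sign, $\sqrt p\,\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|=O_p(n^{-1/2+\delta/4+o(1)})=o_p(h)$. Hence (S.4) applies. Since $\kappa\le1/2$, we have $h\sqrt\ell=o(n^{-\kappa+\delta})$. Letting $\epsilon\to0$ completes the proof. ∎
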